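# Worst-case Optimal Upper Bounds on the Log-Partition Function via Entropy-Preserving Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex upper bounds on the log-partition function are a standard tool for marginal estimation, but little is known about their accuracy on arbitrary graphs. We say that an upper bound has *distortion* α if it never exceeds the log-partition function of the same model with its pairwise weights divided by α. We give a rounding procedure that preserves node marginals, increases the pairwise energy by a bounded factor, and loses no entropy. With it, we (i) compute in deterministic polynomial time a bound of distortion 16 for the Potts model and 32 for the hierarchical Potts model, whatever the graph, the unary potentials and the number of labels $L$; (ii) obtain distortion $O(\log L)$ for metric labeling; and (iii) show that the tree-reweighted (TRW) bound has worst-case distortion exactly 3 for two labels, and $O(\log\log L)$ for the Potts model. Under the Unique Games Conjecture, the guarantees in (i) and (ii) are optimal up to constant factors among all polynomial-time algorithms. Bounds obtained from submodular extensions, in contrast, have infinite distortion.

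## 1 Introduction

MAP estimation in conditional random fields (CRFs) with metric potentials is well understood. Linear programming (LP) gives a factor of 2 for the Potts model and $O(\log L)$ for general metrics [Kleinberg and Tardos, 2002; Fakcharoenphol et al., 2004]. These factors do not depend on the graph, and they are optimal under the Unique Games Conjecture [Manokaran et al., 2008]. Pansari et al. [2018] sought a counterpart for marginal estimation. Building on Djolonga and Krause [2014], they used these LP relaxations to select a submodular extension of the energy, and hence an upper bound on the log-partition function. Their notion of worst-case optimality compares one extension with another. It does not say how far the bound is from the truth.

Existing comparisons with the truth have other limitations. The guarantee of Cosson and Shah [2021] for the TRW bound of Wainwright et al. [2005] deteriorates with the density of the graph. Risteski [2016], Li and Risteski [2016] and Jain et al. [2019] analyse relaxations by rounding them while tracking entropy, an idea we adopt. Their results either have additive errors that grow with the model, or approximate the whole log-partition function of an Ising model within a factor. Liu and Yin [2026] approximate log-supermodular partition functions on $N$ binary variables in time $\exp(\tilde O(N^{1/3}))$. That class excludes the Potts model with three labels and arbitrary unaries, whose partition function is NP-hard to approximate [Goldberg and Jerrum, 2007].

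In this work, we show that the guarantees of MAP estimation hold at every temperature, up to constant factors and with no additive loss. Let $A(\beta)$ be the log-partition function after the pairwise weights are multiplied by $\beta$, the unary potentials being unchanged.

**Theorem 1.** *Given a CRF with rational data and $\delta>0$, a deterministic algorithm computes, in time polynomial in the input size and $\log(1/\delta)$, a number $U$ with*
$$A(1)\le U\le A(1/\alpha)+\delta .$$
*Here $\alpha=3$ for two labels, $\alpha=16$ for the Potts model, $\alpha=32$ for the hierarchical Potts model, and $\alpha=O(\log L)$ for any metric.*

**Theorem 2.** *For every Potts model, $A(1)\le U_{\rm TRW}\le A(1/\alpha)$, where $\alpha=3$ if $L=2$ and $\alpha=O(\log\log L)$ as $L$ grows. The constant 3 cannot be lowered.*

Theorem 1 has two immediate consequences. First, running the algorithm with the weights multiplied by $\alpha$ gives a certified *lower* bound on $A(1)$. Second, the interaction free energy $A(0)-A(\beta)$ is concave and vanishes at zero, so $A(0)-U$ approximates $A(0)-A(1)$ within a factor $\alpha$, up to $\delta$. This holds even when that quantity is far smaller than $N$.

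## 2 Preliminaries

All logarithms are natural. We write $H$ for entropy, $\eta(x)=-x\log x$ and $h(x)=\eta(x)+\eta(1-x)$.

**CRF and Energy Functions.** The variables $X_1,\dots,X_N$ take labels in $\{1,\dots,L\}$ and are joined by edges $(a,b)\in\mathcal N$. Given arbitrary unary potentials $\phi_a$, weights $w_{ab}\ge0$ and a metric $D$ on the labels, let
$$\Phi(x)=\sum_a\phi_a(x_a),\qquad \Psi(x)=\sum_{(a,b)\in\mathcal N}w_{ab}D(x_a,x_b),\qquad A(\beta)=\log\sum_x e^{-\Phi(x)-\beta\Psi(x)} .$$
The Potts model has $D(i,j)=[i\ne j]$.

**Property 1 (Gibbs variational principle).** $A(\beta)=\max_\nu\{H(\nu)-\mathbb E_\nu\Phi-\beta\,\mathbb E_\nu\Psi\}$, where $\nu$ ranges over all distributions on labelings.

**Local Polytope.** A point $\tau$ of the local polytope $\mathbb L$ consists of a distribution $y_a$ on labels for each variable and a coupling $\tau_{ab}$ of $y_a$ and $y_b$ for each edge. The expected energies $\Phi(\tau)$ and $\Psi(\tau)$ are linear in $\tau$. For a set of labels $S$, let $d_{ab}(S)$ be the probability under $\tau_{ab}$ that exactly one of the two labels lies in $S$. Then
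$$|y_a(S)-y_b(S)|\le d_{ab}(S).\tag{1}$$

**Forests and Leaders.** We describe a rooted spanning forest of the graph by its parent map $\pi$. Given edge lengths $d_{ab}$, take a minimum spanning forest, root each tree arbitrarily, and put $d_{a\pi(a)}=\infty$ at the roots. For $u\ge0$, the *leader* $\lambda(a,u)$ is the first vertex on the path from $a$ to its root, starting with $a$ itself, whose parent edge is longer than $u$.

**Property 2.** $\lambda(a,u)=a$ if $u<d_{a\pi(a)}$, and otherwise $\lambda(a,u)$ is a strict ancestor of $a$. For every edge $(a,b)$ of the graph and every $u\ge d_{ab}$, we have $\lambda(a,u)=\lambda(b,u)$.

The last claim holds because no edge on the forest path from $a$ to $b$ is longer than $d_{ab}$.

## 3 Review: Variational Upper Bounds

**Submodular Extensions.** The method of Pansari et al. [2018] bounds the energy from below by a function $s(x)=\sum_a s_a(x_a)$ and returns $\log\sum_xe^{-s(x)}$. By duality, the best bound obtained from their extension is
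$$\max_y\ \sum_aH(y_a)-E_{\rm LP}(y),\tag{2}$$
where $E_{\rm LP}$ is the LP objective of Kleinberg and Tardos [2002].

**Tree-Reweighted Bound.** With optimal edge appearance probabilities, the bound of Wainwright et al. [2005] is, by the minimax theorem,
$$U_{\rm TRW}=\max_{\tau\in\mathbb L}\ \min_\pi\ \sum_aH_\tau(X_a\mid X_{\pi(a)})-\Phi(\tau)-\Psi(\tau).\tag{3}$$
A root contributes $H(y_a)$. The chain rule and Property 1 give $U_{\rm TRW}\ge A(1)$.

## 4 Worst-case Optimal Bounds via Rounding

**Distortion.** A bound $U$ has distortion $\alpha$ on a class of models if $A(1)\le U\le A(1/\alpha)$ for every model in the class. Two observations set the target.

**Proposition 1.** *No bound of the form $\log\sum_xe^{-s(x)}$, with $s(x)=\sum_as_a(x_a)\le\Phi(x)+\Psi(x)$, has finite distortion, even for two binary variables.* (Proof in Appendix A.)

**Proposition 2.** *Assume the Unique Games Conjecture. Even with additive error 1, it is NP-hard to achieve a fixed distortion below $2-2/L$ for the Potts model with $L\ge3$ labels, or below $c\log L$ for metric labeling, where $c>0$ is an absolute constant.* (Proof in Appendix A.)

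A proof of the conjecture has been announced [OpenAI, 2026]. Our upper bounds do not use it.

**An Entropy Bound.** The weakness of (2) is that it credits each variable with its full entropy, even when its neighbours determine it. We repair this by revealing labels through binary questions and using a separate forest for each question. The result is a conditional entropy decomposition in the spirit of Globerson and Jaakkola [2007].

A *scheme* $\sigma$ consists of a rooted binary tree whose leaves are the labels, together with a rooted spanning forest $\pi_z$ of the graph for each internal node $z$. We identify a node with the set of labels below it, and denote the children of $z$ by $z'$ and $z''$. Define
$$\psi(p,q,d)=(p+q)\,h\!\left(\frac{\min(p,q,d)}{p+q}\right),\qquad \psi(0,0,d)=0,$$
$$H_\sigma(\tau)=\sum_z\sum_a\psi\big(y_a(z'),\,y_a(z''),\,d_{a\pi_z(a)}(z')\big),$$
with $d=\infty$ at the roots. Our bound is
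$$U^*=\max_{\tau\in\mathbb L}\ \min_\sigma\ H_\sigma(\tau)-\Phi(\tau)-\Psi(\tau).\tag{4}$$
The objective is concave. Since $H_\sigma(\tau)\le\sum_aH(y_a)$ and $\Phi(\tau)+\Psi(\tau)\ge E_{\rm LP}(y)$, the bound (4) is never worse than (2).

**Proposition 3.** *If a distribution $\nu$ has node and edge marginals $\tau$, then $H(\nu)\le H_\sigma(\tau)$ for every scheme. Hence $A(1)\le U^*$.* (Proof in Appendix A.)

**Entropy-Preserving Rounding.** Our main step is a converse that holds for every $\tau\in\mathbb L$, whether or not it comes from a distribution. Two labels are *separated at* $z$ if one lies in $z'$ and the other in $z''$. Put $r_a(z)=y_a(z')/y_a(z)$, with $0/0=0$, and
$$B_{ab}(z)=4\,d_{ab}(z')+4\,r_a(z)\,|y_a(z)-y_b(z)| .$$

**Proposition 4.** *Let $\tau\in\mathbb L$, and let $\sigma$ be a scheme in which each $\pi_z$ is a minimum spanning forest for the lengths $d_{ab}(z')$. There is a distribution $\nu$ on labelings such that:*

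1. *its node marginals are exactly the $y_a$;*
2. *$H(\nu)\ge H_\sigma(\tau)$;*
3. *for every edge $(a,b)$ and internal node $z$, the labels $X_a$ and $X_b$ are separated at $z$ with probability at most $B_{ab}(z)$.*

*If $L=2$, the bound in the last item can be replaced by $3d_{ab}(z')$.* (Proof in Appendix A.)

The rounding compares $r_a(z)$ with a uniform threshold. One shared threshold would cut few edges but produce almost no entropy. Independent thresholds would do the opposite. We let each variable draw the *extreme* values of its threshold privately and inherit the more central values from its leaders. The nested clusters are the moats of Goemans and Williamson [1995]. The layered noise follows the successive refinement of a binary source [Equitz and Cover, 1991].

It remains to choose the binary tree. Call $\sigma$ *$\alpha$-good for $\tau$* if it satisfies the hypothesis of Proposition 4 and the resulting distribution has $\mathbb E_\nu\Psi\le\alpha\Psi(\tau)$. In that case Property 1 gives
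$$H_\sigma(\tau)-\Phi(\tau)-\Psi(\tau)\ \le\ H(\nu)-\mathbb E_\nu\Phi-\tfrac1\alpha\mathbb E_\nu\Psi\ \le\ A(1/\alpha).\tag{5}$$
So $U^*$ has distortion $\alpha$ whenever every $\tau$ has an $\alpha$-good scheme. For two labels, Proposition 4 already gives a 3-good scheme.

## 5 Potts Model

**Choosing the Tree.** We peel off the labels one at a time. The second term of $B_{ab}(z)$ could accumulate along this sequence, but a greedy order prevents it.

**Proposition 5.** *Let $\tau\in\mathbb L$. Any $q$ disjoint sets of labels can be ordered in polynomial time as $T_1,\dots,T_q$ so that the nodes $z_j=T_j\cup\dots\cup T_q$, with $z_j'=T_j$, satisfy*
$$\sum_{(a,b)}w_{ab}\sum_{j<q}B_{ab}(z_j)\ \le\ 8\sum_{(a,b)}w_{ab}\sum_{j\le q}d_{ab}(T_j).$$
(Proof in Appendix B.)

**Distortion.** Apply this to the singletons. Since $\sum_id_{ab}(\{i\})=2\,\tau_{ab}(X_a\ne X_b)$, Proposition 4 gives $\mathbb E_\nu\Psi\le16\,\Psi(\tau)$. The scheme is therefore 16-good.

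## 6 Hierarchical Potts and Metric Labeling

In a hierarchical Potts model, the labels are the leaves of a rooted tree and $D$ is the path distance. The edges from a node to its children have equal length, and lengths fall by a factor of at least 2 at each level. Let $l_T$ be the length of the edge above a subtree $T$. Then
$$\Psi(\tau)=\sum_{(a,b)}w_{ab}\sum_Tl_T\,d_{ab}(T).\tag{6}$$
We peel off the children of each node as in Section 5. A general metric is first approximated by such a tree.

**Proposition 6.** *Given $\tau\in\mathbb L$, one can find in deterministic polynomial time a 32-good scheme for a hierarchical Potts model, and an $O(\log L)$-good scheme for any metric.* (Proof in Appendix B.)

## 7 Computing the Bound

There are exponentially many schemes, but we never need to minimise over them. A good scheme for the current $\tau$ gives a linear function that bounds the objective of (4) everywhere. By (5), its value at $\tau$ is essentially at most $A(1/\alpha)$. These functions serve as cutting planes for the ellipsoid method. Appendix C gives the details and completes the proof of Theorem 1.

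## 8 Comparison with TRW

For two labels, a scheme has a single forest $\pi$, and $H_\tau(X_a\mid X_{\pi(a)})$ is at most the corresponding term $\psi$, as in the proof of Proposition 3. Hence $U_{\rm TRW}\le U^*\le A(1/3)$.

With more labels, TRW must use the same forest for all of them, so it needs a different rounding. We let each variable draw its rarest labels privately. The following two propositions complete the proof of Theorem 2.

**Proposition 7.** *For the Potts model, TRW has distortion $O(\log\log L)$.* (Proof in Appendix D.)

**Proposition 8.** *For every $\alpha\in[1,3)$, some Potts model with two labels has $U_{\rm TRW}>A(1/\alpha)$.* (Proof in Appendix D.)

## 9 Discussion

We have shown that one convex program locates the log-partition function of a metric CRF between its values at two temperatures, whose ratio does not depend on the graph. Under the Unique Games Conjecture, no efficient method improves this ratio by more than a constant factor.

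The constants themselves are not settled. For the Potts model, the best achievable distortion lies between $2-2/L$ and 16. We do not know whether the distortion of TRW is bounded independently of $L$, and the constant hidden in Proposition 7 is very large. Finally, our guarantee concerns the free energy of a distribution that has the estimated marginals. It does not bound the error of an individual marginal, which is NP-hard to approximate in these models.

# Appendix

## A Proofs for Section 4

**Proof of Proposition 1.** Take one edge of positive weight, two labels and zero unaries. Then $s(1,1)\le0$ and $s(2,2)\le0$, and $s(1,2)+s(2,1)=s(1,1)+s(2,2)$. The four values of $s$ have a nonpositive mean, so $\sum_xe^{-s(x)}\ge4$ by convexity. But $A(\beta)<\log4$ for every $\beta>0$. ∎

**Proof of Proposition 2.** Take nonnegative unaries, let ${\rm OPT}=\min_x(\Phi+\Psi)$, and multiply all potentials by $t$. The new model has
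$$A(1)\ge-t\,{\rm OPT},\qquad A(1/\alpha)\le N\log L-t\,{\rm OPT}/\alpha .$$
Thus $-U/t$ lies between ${\rm OPT}/\alpha-(N\log L+1)/t$ and ${\rm OPT}$. For large $t$, this approximates OPT within any factor above $\alpha$.

Manokaran et al. [2008] show, under the Unique Games Conjecture, that it is NP-hard to approximate metric labeling within any factor below the integrality gap of the LP over $\mathbb L$. This gap is at least $2-2/L$ for the Potts metric [Kleinberg and Tardos, 2002] and $\Omega(\log L)$ for suitable metrics [Karloff et al., 2006]. ∎

**Decisions.** For a labeling $X$, let $\xi_{z,a}$ record whether $X_a$ lies in $z'$, in $z''$, or outside $z$. These *decisions* determine $X$ and are determined by it. We order the pairs $(z,a)$ first by $z$, with parents before children in the binary tree, and then by $a$, with parents before children in $\pi_z$.

**Proof of Proposition 3.** Let $b=\pi_z(a)$. The decisions preceding $\xi_{z,a}$ determine whether $X_a\in z$ and whether $X_b\in z'$. The conditional entropy of $\xi_{z,a}$ is therefore at most
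$$y_a(z)\;H\big([X_a\in z']\ \big|\ [X_b\in z'],\ X_a\in z\big).$$
The entropy in this expression is at most $h(r_a(z))$. Given $X_a\in z$, the two indicators differ with probability at most $d_{ab}(z')/y_a(z)$, so it is also at most $h(\min\{\frac12,d_{ab}(z')/y_a(z)\})$. The smaller of these two bounds gives the term $\psi$. For a root we use the first bound alone.

The chain rule now gives $H(\nu)\le H_\sigma(\tau)$. Taking $\nu$ to be the Gibbs distribution gives $A(1)\le U^*$. ∎

**Proof of Proposition 4.**

*Construction.* Each internal node $z$ uses its own independent randomness. Fix $z$ and write $t_a=y_a(z)$, $r_a=r_a(z)$ and $d_{ab}=d_{ab}(z')$. Let $\lambda$ denote the leaders in $\pi=\pi_z$.

Draw $\theta$ uniformly from $[0,1)$. When $t_a>0$, let $\hat t_a$ be the largest number of the form $2^{\theta+j}$, $j\in\mathbb Z$, that is at most $t_a$. Then
$$\mathbb E\,[t_a/\hat t_a]=\frac1{\log2},\qquad \Pr(\hat t_a\ne\hat t_b)\le\frac{|\log(t_b/t_a)|}{\log 2}.\tag{7}$$

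Give each variable $a$ an independent Poisson process $\Pi_a$ on $(0,\frac12)$ with intensity $2\,ds/(1-2s)$, and mark each point with a fair coin. The *stream* of $a$ is the set of points $s$ such that
$$s\in\Pi_{\lambda(a,\,s\hat t_a)} .$$
Given $\theta$, the stream is assembled from independent processes on disjoint intervals, so it is again a Poisson process with the same intensity. Its first point $S_a$ satisfies $\Pr(S_a>s)=1-2s$. Let $R_a$ be $S_a$ or $1-S_a$ according to the mark of that point. Then $R_a$ is uniform on $[0,1]$, given $\theta$.

Each variable starts at the root of the binary tree. At node $z$ it moves to $z'$ if $R_a\le r_a$, and to $z''$ otherwise. Its label $X_a$ is the leaf it reaches.

*Marginals.* The thresholds at different nodes are independent and uniform. By induction, $a$ reaches each node $z$ with probability $y_a(z)$.

*Entropy.* Condition on all the shifts $\theta$ and on the Poisson processes of all pairs preceding $(z,a)$. By Property 2, this fixes every earlier decision, including whether $a$ reaches $z$. Suppose that it does, and put
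$$m=\min\{r_a,\ 1-r_a,\ d_{a\pi(a)}/\hat t_a\}.$$
On $(0,m)$, the stream of $a$ is its own process $\Pi_a$. With probability $2m$ it has a point there, and the decision is then a fair coin. Otherwise the decision takes a value fixed by the conditioning:

- If $m=\min\{r_a,1-r_a\}$, then $R_a\in(m,1-m)$, so $a$ moves to its more likely child.
- If $m=d_{a\pi(a)}/\hat t_a$, the rest of the stream comes from strict ancestors of $a$.

The conditional entropy of the decision is thus exactly $h(m)$. Since $\hat t_a\le t_a$,
$$t_a\,h(m)\ \ge\ \psi\big(y_a(z'),y_a(z''),d_{a\pi(a)}\big).$$
Extra conditioning cannot increase entropy, so the chain rule gives $H(\nu)\ge H_\sigma(\tau)$.

*Separation.* Fix an edge and write $d=d_{ab}$. Name its ends so that $t_a\le t_b$. We may assume $t_a>0$, since otherwise $a$ never reaches $z$. Put $\Delta=t_b-t_a$ and $r=\min\{r_a,r_b\}$. We first bound the probability that the two threshold tests disagree, given $\theta$.

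Suppose $\hat t_a=\hat t_b$, and let $\epsilon=d/\hat t_a$. We claim that the tests disagree with probability at most $|r_a-r_b|+2\epsilon$. This is trivial if $\epsilon\ge\frac12$. Otherwise, by Property 2, the two streams coincide on $[\epsilon,\frac12)$. Let $R^*$ be the threshold defined by their first point in that interval.

For any fixed $\rho\in[0,1]$, the tests $[R_a\le\rho]$ and $[R^*\le\rho]$ agree if $S_a\ge\epsilon$. They also agree if $S_a>\min\{\rho,1-\rho\}$. The remaining event has probability at most $2\epsilon$, and on it $[R_a\le\rho]$ is a fair coin independent of $R^*$. So these two tests disagree with probability at most $\epsilon$. The same holds for $b$. The claim follows by comparing in turn
$$[R_a\le r_a],\quad[R_a\le r_b],\quad[R^*\le r_b],\quad[R_b\le r_b].$$

If $\hat t_a\ne\hat t_b$, the tests disagree with probability at most $r_a+r_b=|r_a-r_b|+2r$.

Both variables reach $z$ with probability at most $t_a$, independently of the randomness at $z$. By (7) and $t_a\log(t_b/t_a)\le\Delta$, they are separated at $z$ with probability at most
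$$t_a|r_a-r_b|+\frac{2d+2r\Delta}{\log2}.$$
By (1), $|t_ar_a-t_br_b|\le d$. This gives both $t_a|r_a-r_b|\le d+r_b\Delta$ and $t_b|r_a-r_b|\le d+r_a\Delta$, so $t_a|r_a-r_b|\le d+r\Delta$. The separation probability is therefore at most
$$(1+2/\log2)(d+r\Delta)\le4(d+r\Delta),$$
which is at most $B_{ab}(z)$ for either orientation of the edge.

If $L=2$, the only internal node is the root, where every $t_a=1$. We then take $\hat t_a=1$, and the claim gives the bound $|r_a-r_b|+2d\le3d$. ∎

## B Proofs for the Potts and Hierarchical Potts Models

**Proof of Proposition 5.** Let $\mathcal R$ be the collection of sets not yet placed, let $z$ be their union, and put $e_{ab}=\sum_{T\in\mathcal R}d_{ab}(T)$. Place next a set $T\in\mathcal R$ with
$$\sum_{(a,b)}w_{ab}\,\frac{y_a(T)}{y_a(z)}\,e_{ab}\ \le\ \sum_{(a,b)}w_{ab}\,d_{ab}(T).$$
Such a set exists. Summed over $T\in\mathcal R$, the left side is at most $\sum w_{ab}e_{ab}$, and the right side equals this quantity.

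By (1), $|y_a(z)-y_b(z)|\le e_{ab}$. With $z'=T$, we therefore have $\sum w_{ab}B_{ab}(z)\le8\sum w_{ab}d_{ab}(T)$. Summing over the steps proves the proposition. ∎

**Proof of Proposition 6.** Consider a hierarchical Potts model. Replace each internal node $v$ of its tree by the sequence of binary nodes that Proposition 5 gives for the children of $v$. Let $l$ be the length of the edges from $v$ to its children. Two labels separated at one of these binary nodes are at distance at most $2(l+l/2+\cdots)=4l$. By Propositions 4 and 5, such separations contribute at most
$$32\sum_{(a,b)}w_{ab}\sum_{T\text{ child of }v}l_T\,d_{ab}(T)$$
to $\mathbb E_\nu\Psi$. Summing over $v$ and using (6) gives $\mathbb E_\nu\Psi\le32\,\Psi(\tau)$.

For a general metric we use the derandomised theorem of Fakcharoenphol et al. [2004]. Given a metric $D$ on $L$ points and weights $c_{ij}\ge0$, it finds in deterministic polynomial time a hierarchical Potts metric $D'\ge D$ with
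$$\sum c_{ij}D'(i,j)\le O(\log L)\sum c_{ij}D(i,j).$$
Take $c_{ij}=\sum_{(a,b)}w_{ab}\tau_{ab}(i,j)$, and let $\Psi'$ be the pairwise energy under $D'$. The 32-good scheme for $D'$ satisfies
$$\mathbb E_\nu\Psi\le\mathbb E_\nu\Psi'\le32\,\Psi'(\tau)\le O(\log L)\,\Psi(\tau).\qquad∎$$

## C Proof of Theorem 1

We may assume $\delta\le1$.

*Cutting planes.* Given a rational $\tau_0\in\mathbb L$, compute an $\alpha$-good scheme $\sigma$ as in Sections 4–6. Consider one term $\psi(p,q,d)$ of $H_\sigma$. Its finite arguments are linear functions of $\tau$. Let $m$ be the one that attains the minimum at $\tau_0$.

Put $\epsilon=\delta/(8NL)$. Let $x_0$ be the larger of $\epsilon$ and the value of $m/(p+q)$ at $\tau_0$, with $0/0=0$. Since $x_0\le\frac12$, the tangent to $h$ at $x_0$ has nonnegative slope. So throughout $\mathbb L$,
$$\psi(p,q,d)\ \le\ (p+q)\log\frac1{1-x_0}+m\log\frac{1-x_0}{x_0},$$
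and the slack at $\tau_0$ is at most $-\log(1-\epsilon)\le2\epsilon$.

Sum these bounds, subtract $\Phi+\Psi$, and round the coefficients upwards to sufficiently fine rationals. The result is a linear function $g$ whose bit size is polynomially bounded independently of $\tau_0$. It dominates the objective of (4) on $\mathbb L$, and by (5),
$$g(\tau_0)\le A(1/\alpha)+\delta/2 .$$

*Search.* We use the ellipsoid method in the following form [Grötschel et al., 1988, Chapter 6]. Suppose a polynomial-time routine, given a rational point, either accepts it or returns a violated linear inequality whose bit size is bounded by a fixed polynomial in the input size. Then in polynomial time one finds either an accepted point or an infeasible set of returned inequalities.

For a target value $u$, our routine first checks the constraints of $\mathbb L$. It then accepts $\tau_0$ if $g(\tau_0)\ge u$, and otherwise returns the inequality $g(\tau)\ge u$. Acceptance implies $u\le A(1/\alpha)+\delta/2$. Infeasibility implies $u>U^*\ge A(1)$.

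Start with $u_-=-\Phi(x)-\Psi(x)$ for any labeling $x$, and with $u_+=NL-\sum_a\min_i\phi_a(i)\ge A(0)$. Bisect the interval, moving $u_-$ up on acceptance and $u_+$ down on infeasibility. This preserves both $u_-\le A(1/\alpha)+\delta/2$ and $u_+\ge A(1)$. Once $u_+-u_-\le\delta/2$, return $U=u_+$. ∎

## D Proofs for TRW

**Proof of Proposition 7.** Fix $\tau\in\mathbb L$ and put $d_{ab}=\tau_{ab}(X_a\ne X_b)$, so that $\|y_a-y_b\|_1\le2d_{ab}$. Let $\pi$ be a minimum spanning forest for these lengths. We construct a distribution $\nu$ with marginals $y_a$ such that
$$H(\nu)\ge\sum_aH_\tau(X_a\mid X_{\pi(a)}),\qquad \nu(X_a\ne X_b)\le O(\log\log L)\,d_{ab}.$$
The proposition then follows from (3), as in (5).

*A schedule for each variable.* The schedule is a coarse form of the water-filling solution for Hamming distortion [Erokhin, 1958]. Let $s_0=e^{-32}$. Put $u_0=0$, $u_1=L^{-2}$ and $u_{j+1}=\sqrt{u_j}$, up to the first index $K$ with $u_K\ge\frac12$. Thus $K=O(\log\log L)$.

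For a distribution $y$, let $\bar y_i=\min\{y_i,\max\{0,2-3y_i\}\}$. This map is 3-Lipschitz and bounded by $\frac12$. It equals $y_i$ when $y_i\le\frac12$ and vanishes when $y_i\ge\frac23$. *Class $j$* is the vector with entries
$$\min\{\bar y_i,u_j\}-\min\{\bar y_i,u_{j-1}\}.$$
The $K$ classes sum to $\bar y$.

Write $|\cdot|$ for the $\ell_1$ norm. For $0\le s\le s_0$, define $m(s)\in\mathbb R^L$ by starting from zero and adding class 1, then class 2, and so on, each proportionally and at unit speed. Then $|m(s)|=\min\{s,|\bar y|\}$.

The schedules of the two ends of an edge satisfy
$$\int_0^{s_0}|\dot m_a(s)-\dot m_b(s)|\,ds=O(Kd_{ab}).\tag{8}$$
Indeed, the times at which they finish a given class differ by at most $|\bar y_a-\bar y_b|\le6d_{ab}$. If their $j$-th classes are $v$ and $v'$, they add them simultaneously for a time at most $\min\{|v|,|v'|\}$. During that time their velocities differ by at most $2|v-v'|/\max\{|v|,|v'|\}$.

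*Rounding.* Each variable owns a unit-rate Poisson process on $(0,s_0)\times\{1,\dots,L\}\times(0,\infty)$ and $L$ independent standard exponential variables. Variable $a$ *accepts* a point $(s,i,v)$ if the point belongs to $\lambda(a,s/16)$ and
$$v\le\frac{\dot m_{a,i}(s)}{1-|m_a(s)|}.$$
It takes the label of its accepted point with the smallest $s$. This assigns label $i$ by time $s$ with probability $m_{a,i}(s)$.

If it accepts no point, it takes the label minimising $E_i/\tilde y_{a,i}$. Here the $E_i$ are the exponential variables of $\lambda(a,s_0/16)$, and $\tilde y_a$ is $y_a-m_a(s_0)$ normalised to sum to one. The marginal of $X_a$ is therefore $y_a$.

*Disagreement.* If $16d_{ab}>s_0$, the required bound is trivial. Otherwise $X_a\ne X_b$ requires one of three events.

- One of the two variables accepts a point before time $16d_{ab}$. This has probability at most $32d_{ab}$.
- Exactly one of them accepts some later point. They share their leaders after that time, so by (8) this has probability $O(Kd_{ab})$.
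- Their final choices differ. With shared exponential variables, two distributions $p$ and $q$ both select $i$ with probability at least $\min\{p_i,q_i\}/\sum_j\max\{p_j,q_j\}$. So this event has probability at most $|\tilde y_a-\tilde y_b|=O(Kd_{ab})$.

*Entropy.* Order the variables with parents first, and condition on the randomness owned by the variables before $a$. Write $y=y_a$ and $d=d_{a\pi(a)}$. By the chain rule, it suffices to show that the conditional entropy $H_a$ of $X_a$ is at least $H_\tau(X_a\mid X_{\pi(a)})$. This is trivial if $d=0$.

If $16d>s_0$, then $X_a$ uses only its own randomness, so $H_a=H(y)$. The same holds if $|\bar y|\le16d\le s_0$. In that case one label has mass above $\frac23$, the schedule exhausts all the others by time $16d$, and $\tilde y$ is a point mass.

In the remaining case, let $m=m(16d)$, so that $|m|=16d$. The conditional law of $X_a$ is $m$ plus a mass $1-|m|$ on a label $I$ fixed by the conditioning. The law of $I$ is $(y-m)/(1-|m|)$, and
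$$H_a\ge\sum_i\Pr(I\ne i)\,\eta(m_i).\tag{9}$$
Here $\Pr(I\ne i)=1$ if $m_i=y_i$. Also $\Pr(I\ne i)\ge\frac14$ whenever $m_i>0$, since then $y_i<\frac23$.

On the other side, let $f_i=\tau(X_a=i\ne X_{\pi(a)})$, so that $f_i\le y_i$ and $\sum_if_i=d$. Then
$$H_\tau(X_a\mid X_{\pi(a)})\le\eta(1-d)+\sum_i\eta(f_i)\le d+\sum_i\eta(f_i).\tag{10}$$

Let $j$ be the first class not completed by time $16d$. Suppose first that $j=1$. Then $16d\le1/L$. With $x=\log(1/(16d))\ge32$, the right side of (9) is at least $4dx$. The right side of (10) is at most
$$d+d\log(L/d)\le d(1+\log16+2x)\le4dx .$$

Now suppose $j>1$. Put $u=u_{j-1}$ and $x=\log(1/u)$. Every label has $\min\{\bar y_i,u\}\le m_i\le\sqrt u$. Class $j$ is nonzero, so some label has $y_i>u$ and $m_i\ge u$. Hence $u\le s_0$ and $x\ge32$.

Call a label *small* if $y_i\le u$, and *large* otherwise. Let $M_{\rm s}$ and $M_{\rm l}$ be the total masses of $m$ on the two groups, so that $M_{\rm s}+M_{\rm l}=16d$. Small labels have $m_i=y_i$, so (9) gives
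$$H_a\ \ge\ \sum_{\rm small}\eta(y_i)+\frac x8M_{\rm l}.$$

For a small label, $\eta(f_i)\le\eta(y_i)-(x-1)(y_i-f_i)$, because $\eta'\ge x-1$ on $(0,u]$. For a large label, the tangent at $u$ gives $\eta(f_i)\le u+(x-1)f_i$. All large labels except at most one have $m_i\ge u$, and at least one does. There are thus at most $2M_{\rm l}/u$ large labels, and (10) gives
$$H_\tau(X_a\mid X_{\pi(a)})\ \le\ \sum_{\rm small}\eta(y_i)-(x-1)M_{\rm s}+2M_{\rm l}+xd .$$
Subtracting the two bounds,
$$H_a-H_\tau(X_a\mid X_{\pi(a)})\ \ge\ (x-1)M_{\rm s}+\Big(\frac x8-2\Big)M_{\rm l}-xd\ \ge\ \frac x{16}\cdot16d-xd=0.\qquad∎$$

**Proof of Proposition 8.** Choose $\epsilon\in(0,\frac13)$ with $\alpha<3-4\epsilon$. Take a large integer $m$ and put $J=(\log m)/(1-\epsilon)$. The graph has layers $0,\dots,m$ of $n$ variables each, and the labels are 0 and 1. Consecutive layers are completely joined by edges of weight $\alpha J/(2n)$.

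Layer 0 is forced to label 0, layer $m$ is forced to label 1, and all other unaries are zero. The strict inequality proved below persists if the forcing is replaced by large finite penalties.

*The TRW bound.* Give label 1 probability $j/m$ in layer $j$, and couple the ends of each edge monotonically. Every edge is cut with probability $1/m$, so $\Psi(\tau)=n\alpha J/2$. A variable in layer $j$, with $0<j<m$, has conditional entropy at least
$$\frac1m\log\min\{j+1,\ m-j+1\}$$
given any neighbour. Summing over the variables,
$$U_{\rm TRW}/n\ \ge\ \log m-O(1)-\alpha J/2\ =\ (1-\epsilon-\alpha/2)J-O(1).\tag{11}$$

*The true value.* Group the labelings by the fractions $p_j$ of ones in the layers, where $p_0=0$ and $p_m=1$. With $c(p,q)=p(1-q)+q(1-p)$,
$$\frac{A(1/\alpha)}n\le\frac{m\log(n+1)}n+\max_p\sum_{j<m}G(p_j,p_{j+1}),\qquad G(p,q)=\frac{h(p)+h(q)-J\,c(p,q)}2 .$$

Call a layer *low* if $p_j\le\epsilon$, and *high* if $p_j\ge1-\epsilon$. If two consecutive layers are both low, then $c(p,q)\ge(1-\epsilon)(p+q)$. Since $h(p)-p\log m\le1/m$, this gives $G\le1/m$. The same holds if both are high.

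For every other pair, $c(p,q)\ge\max\{\epsilon,|p-q|\}$. When $J\ge2/\epsilon$, such a pair has
$$G(p,q)\le-(J/2-1/\epsilon)\,|p-q| .$$
Consider the first high layer and the last low layer before it. All pairs between them are of this last kind, and their values of $|p-q|$ sum to at least $1-2\epsilon$. For $n$ large enough, we obtain
$$A(1/\alpha)/n\ \le\ -(1/2-\epsilon)J+2+1/\epsilon .\tag{12}$$
Since $\alpha<3-4\epsilon$, the right side of (11) exceeds that of (12) once $m$ is large. ∎
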